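# A Theoretical Analysis of a Multilevel Warm Start Technique: Regularization Paths for Smooth Convex Losses Without a Full Shuffle

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that streams its data from disk usually sorts it into random order first, and then spends another pass on each value of the regularization parameter. We strengthen Zinkevich's theorem on doubling batch gradient descent by reducing both costs. Take $m$ i.i.d. convex, $G$-Lipschitz, $H$-smooth losses on $\mathbf R^d$, stored in any order, with $m$ at least a constant times $(1+H/\lambda)\ln(2/\delta)$. For one regularizer $\lambda$, we reach error $O(G^2\ln(2/\delta)/(\lambda m))$ with probability $1-\delta$ at total cost $O(md)$, using only sequential scans of the data and of scratch files. A shuffle by sorting alone costs $\Theta(md\log m)$. At cost $O((1+\sqrt{H/\lambda})md)$, we obtain the corresponding guarantee for each regularizer in any interval $[\lambda,\Lambda]$, whereas a grid of stochastic gradient runs over $[\lambda,2\lambda]$ costs order $m^{3/2}d$. For constant $\delta$ and dimension of order $m$, the error and the number of gradient evaluations are optimal up to constants.

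## 1 Regularized Learning Problems

Consider a file of $m$ examples. They were drawn independently from one distribution, and may then have been reordered in any way, even one that depends on their values. Example $i$ has a convex loss $L_i:\mathbf R^d\to\mathbf R$ whose gradient has norm at most $G$ and Lipschitz constant at most $H>0$. Moving an example or evaluating its gradient costs $O(d)$. With $\bar L$ the expected loss, each $\mu>0$ gives a cost function

$$f_\mu(w)=\frac\mu2\|w\|^2+\bar L(w).\tag{1}$$

The *error* of $w$ at $\mu$ is $f_\mu(w)-\min f_\mu$. We want a point $w(\mu)$ of small error for each $\mu\in[\lambda,\Lambda]$. The usual problem is the case $\Lambda=\lambda$. Write $\kappa=H/\lambda$.

Zinkevich [25, Theorem 2] treats $\Lambda=\lambda$ by shuffling the file and running gradient descent on prefixes of doubling length. With probability $1-\delta$, the error is

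$$O\!\left(\frac{(1+\kappa)\,d\,G^2\ln(2d\log_2 m/\delta)}{\lambda m}\right).\tag{2}$$

The cost is $O((1+\kappa)md)$, plus $O(md\log m)$ for the shuffle. Growing samples were later combined with acceleration [15] and variance reduction [2, 4], and instance-dependent errors are known under further regularity [4, 12]. In the present setting, the best worst-case guarantee belongs to one pass of stochastic gradient descent (SGD), which has error $O(G^2\ln(2/\delta)/(\lambda m))$ [10]. For one regularizer and an already shuffled file, this is optimal. However, two expenses remain.

The first is the shuffle. Without random access, it costs a logarithmic factor more than the learning that follows. Analyses of sampling without replacement, such as [20], take it for granted. Block shuffles [23] are cheaper, but their guarantees deteriorate when the file is sorted.

The second is the regularizer. Covering $[\lambda,2\lambda]$ to error $G^2/(\lambda m)$ takes a grid of order $\sqrt m$ values [6, 16]. One pass for each value costs $m^{3/2}d$, the best bound we know of under our assumptions. Faster methods, such as [3], rely on additional smoothness of the path. This leads to our question:

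> Starting from a file in arbitrary order, how much sequential work does it take to reach the optimal error throughout a range of regularizers?

For constant $\delta$, and $m$ at least a constant times $1+\kappa$, the comparison is as follows, up to constant factors.

| Method | Error at $\mu$ | Cost for one $\lambda$, unshuffled file | Cost for $[\lambda,2\lambda]$ |
|---|---|---|---|
| Doubling [25] | (2) | $(\kappa+\log m)md$ | not treated |
| Shuffle, then SGD [10] | $G^2/(\mu m)$ | $md\log m$ | $m^{3/2}d$ |
| Theorem 2 | $G^2/(\mu m)$ | $md$ | $(1+\sqrt\kappa)md$ |

Our algorithm sees the data only through batch averages, so we begin with their accuracy.

**Lemma 1** *Let $\xi$ be a random vector with $\|\xi\|\le M$ and $\mathbf E\|\xi\|^2\le\sigma^2$. For $\tau>0$, put*

$$a=1+8\sigma^2/\tau^2+4M/\tau .\tag{3}$$

*The average of $b\ge a\ln(2/p)$ independent copies of $\xi$ is within $\tau$ of $\mathbf E\xi$ with probability at least $1-p$.*

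Appendix A contains the proof. A *request* $\mathrm{Grad}(x;\tau)$ averages $\nabla L_i(x)$ over a fresh batch. A request $\mathrm{Diff}(x,y;\tau)$ averages $\nabla L_i(x)-\nabla L_i(y)$. Each request carries bounds $\sigma$ and $M$, which are specified in the analysis and do not depend on the data. It is *valid* if these bounds hold, and *accurate* if the answer is within $\tau$ of its expectation. Its *size* is the number $a$ in (3).

The idea is to warm start gradients as well as points. The difference between gradients at two nearby points needs only a small batch. We arrange the differences so that most examples fall into a few large batches. Order within a batch is irrelevant, so most of the shuffle can be skipped.

Fix an absolute constant $q\in(0,1)$ small enough that

$$Tq^{4/3}\le\frac14,\qquad\text{where } T=\left\lceil\frac4q\ln\frac{64}q\right\rceil,\tag{4}$$

and put $\theta=q/32$.

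**Algorithm 1** Solve$(\gamma,r,x_0,g)$

```
if H ≤ θ²γ then return x₀ − g/(H+γ)
x ← x₀,  v ← x₀,  ρ ← 2r
while ρ > θr do
    y  ← (x + qv)/(1+q)
    g′ ← g + Diff(x, x₀; θr/16) + γ(x − x₀) + γ(q⁻² − 1)(x − y)
    x⁺ ← Solve(γ/q², 2ρ/q, x, g′)
    v  ← x + (x⁺ − x)/q
    x  ← x⁺,  ρ ← (1 − q/4)ρ
end while
return x
```

**Algorithm 2** Multilevel Doubling

```
Input: z₀ > 0 and a power of two n ≥ 1 + z₀².
ε ← G/√n,  ζ ← √(1+z₀²),  J ← ⌈log₂(√n/ζ)⌉
Write z_t = z₀ + t·2^(−J) and μ_t = H/z_t².
{First phase: double the batch size}
y₀ ← 0
for i = 0 to log₂n − 1 do
    r  ← G·2^(−i/2)
    y₀ ← Solve(μ₀, 2r, y₀, Grad(y₀; r/2) + μ₀y₀)
end for
{Second phase: decrease the regularizer}
g₀ ← Grad(y₀; ε/2)
for t = 0 to 2^J − 1 do
    if t > 0 then
        y_t ← x_{t−1}·(H+μ_{t−1})/(H+μ_t)
        Let 2^(J−l) be the largest power of two dividing t.
        t′  ← t − 2^(J−l)
        g_t ← g_{t′} + Diff(y_t, y_{t′}; ε/(2(l+1)²))
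    end if
    x_t ← Solve(μ_t, 9ε, y_t, g_t + μ_t·y_t)
    Output w(μ) = x_t·(H+μ_t)/(H+μ) for μ_{t+1} < μ ≤ μ_t.
end for
```

Several ingredients are borrowed. Gradient differences come from SVRG [13], and the first phase follows [25] and streaming SVRG [4]. The second phase adapts multilevel Monte Carlo for parametric integrals [11]; nested and tree-shaped gradient estimators appear in [24, 1]. Algorithm 1 applies the accelerated proximal point method [8, 5, 14] to itself, in the manner of recursive preconditioning [22]. Our contribution is a schedule of batches that is cheap to lay out, the bound along the path, and the matching lower bound.

## 2 Theoretical Analysis of Multilevel Doubling

Let $0<\lambda\le\Lambda<\infty$ and $0<\delta\le1/2$. Define

$$k=\ln(2/\delta),\qquad P=1+\left\lfloor\sqrt{H/\lambda}-\sqrt{H/\Lambda}\right\rfloor .$$

Thus $P=1$ when $\Lambda=\lambda$, and $P\le1+\sqrt\kappa$ however large $\Lambda$ is.

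**Theorem 2** *There is an absolute constant $C$ such that the following holds whenever $m\ge C(1+\kappa)k$. For any order of the file, $P$ runs of Algorithm 2 produce a path satisfying*

$$f_\mu(w(\mu))-\min f_\mu\le\frac{CG^2k}{\mu m}\tag{5}$$

*with probability at least $1-\delta$ for each $\mu\in[\lambda,\Lambda]$, and with probability at least $1-P\delta$ for all of them at once.*

*The total cost, including all rearrangement of the data, is $O(Pmd)$. The algorithm uses $O(d\log m)$ memory and $O(P\log m)$ sequential scans, with a constant number of files open at a time. If the file is already in random order, $P$ read-only passes suffice.*

The proof rests on four lemmas. Call $\phi$ a *$\gamma$-objective* if it equals $f_\gamma$ plus an affine function. We measure its error in the units of a gradient:

$$N_\phi(w)=\sqrt{2\gamma\,(\phi(w)-\min\phi)},\qquad N_\mu=N_{f_\mu}.$$

If $u$ minimizes $\phi$, strong convexity gives $\gamma\|w-u\|\le N_\phi(w)\le\|\nabla\phi(w)\|$. We also use the standard fact that a nonnegative $H$-smooth function $D$ satisfies $\|\nabla D\|^2\le2HD$.

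**Lemma 3** *Let $\phi$ be a $\gamma$-objective.*

*(a) If $\psi(w)=\phi(w)+e\cdot w$, then $|N_\psi(w)-N_\phi(w)|\le\|e\|$ for all $w$.*

*(b) If $N_\phi(x),N_\phi(y)\le r$ and $L$ is a random loss, then $\xi=\nabla L(x)-\nabla L(y)$ satisfies $\|\xi\|\le2rH/\gamma$ and $\mathbf E\|\xi\|^2\le4r^2H/\gamma$.*

**Proof:** Let $u$ minimize $\phi$. For any $v$,

$$\psi(w)-\psi(v)\le\frac{N_\phi(w)^2}{2\gamma}+\|e\|\|w-u\|+\|e\|\|v-u\|-\frac\gamma2\|v-u\|^2\le\frac{(N_\phi(w)+\|e\|)^2}{2\gamma}.$$

This and symmetry give (a). In (b), the first bound follows from $\|x-y\|\le2r/\gamma$. For the second,

$$\mathbf E\|\nabla L(x)-\nabla L(u)\|^2\le2H\big(\bar L(x)-\bar L(u)-\nabla\bar L(u)\cdot(x-u)\big)\le2H(\phi(x)-\phi(u))\le\frac{Hr^2}\gamma .$$

The same holds for $y$. Apply the triangle inequality in $L^2$. ■

The next lemma shows why $z=\sqrt{H/\mu}$ is the right coordinate along the path.

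**Lemma 4** *Let $\mu=H/z^2$ and $\mu'=H/z'^2$ with $0<z\le z'$. For any $x$, put*

$$x'=\frac{H+\mu}{H+\mu'}\,x,\qquad s=\frac{2(z'-z)}{\sqrt{1+z'^2}}\,\big(G+N_\mu(x)\big).$$

*Then $N_{\mu'}(x')\le N_\mu(x)+s$ and $H\|x'-x\|\le s$.*

**Proof:** Let $u$ minimize $f_\mu$, so $\nabla\bar L(u)=-\mu u$. The function $D(w)=\bar L(w)-\bar L(u)+\mu u\cdot(w-u)$ is nonnegative and $H$-smooth. Up to a constant, $f_{\mu'}(w)=D(w)+\|\mu'w-\mu u\|^2/(2\mu')$. Hence

$$N_{\mu'}(w)^2\le2\mu'D(w)+\|\mu'w-\mu u\|^2,$$

with equality when $\mu'=\mu$. Smoothness and $\|\nabla D\|^2\le2HD$ give

$$\sqrt{2D(x')}\le\sqrt{2D(x)}+\sqrt H\,\|x'-x\|.$$

Also, $\mu'x'-\mu x=-H(x'-x)$ and $\mu'\le\mu$. The triangle inequality in $\mathbf R^2$ now yields

$$N_{\mu'}(x')\le N_\mu(x)+\sqrt{H(H+\mu')}\,\|x'-x\|.$$

The last term is at least $H\|x'-x\|$, and it equals

$$\frac{z'}{\sqrt{1+z'^2}}\Big(1-\frac{z^2}{z'^2}\Big)\|\mu x\|.$$

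This is at most $s$, because $z'(1-z^2/z'^2)\le2(z'-z)$ and $\|\mu x\|\le\|\mu u\|+\mu\|x-u\|\le G+N_\mu(x)$. ■

Define the *weight* of a list of requests to be $\sum_i a_i^{3/4}$, where the $a_i$ are their sizes. The exponent is below one, so many small batches weigh more than one large batch of the same total size.

**Lemma 5** *Let $\phi$ be a $\gamma$-objective with $\nabla\phi(x_0)=g$ and $N_\phi(x_0)\le r$. In Solve$(\gamma,r,x_0,g)$, each request is valid provided the earlier ones were accurate. If all are accurate, the output $x$ has $N_\phi(x)\le\theta r$.*

*The sizes of the requests do not depend on the data. With $K=H/\gamma$ and $B=1+G^2/r^2$, their weight is*

$$O\big(\min\{K^{3/4},\,K^{2/3}B^{1/12}\}\big),$$

*and the depth of the recursion is $O(\log(2+K))$.*

This is proved in Appendix B. Weight controls the number of examples, the failure probability and the cost of rearrangement together.

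**Lemma 6** *Suppose the sizes of a list of requests are fixed in advance, its weight is at most $A^{3/4}$, and $m\ge16kA$. The requested points may depend on earlier answers. Then the requests can be answered from the file at cost $O(md)$, in $O(\log m)$ sequential scans, so that with probability at least $1-\delta$ every valid request is accurate. If the file is in random order, one pass suffices.*

This is proved in Appendix A.

**Proof (of Theorem 2):** Use the starting values $z_0=\sqrt{H/\Lambda}+j$ for $j=0,\dots,P-1$. Each has $z_0^2\le\kappa$. A run covers $z\in[z_0,z_0+1)$, so the runs together cover $[\lambda,\Lambda]$.

Fix one run and a power of two $n\ge1+\kappa$. We follow the run for as long as its requests are accurate, checking that each new request is valid and adding up the weight.

*First phase.* At the start of iteration $i$ we claim $N_{\mu_0}(y_0)\le r=G2^{-i/2}$. This holds for $i=0$, since $\|\nabla f_{\mu_0}(0)\|\le G$.

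Every Grad request uses $\sigma=M=G$ and is valid. The vector passed to Solve is the exact gradient of $f_{\mu_0}(w)+e\cdot w$ at $y_0$, for some $\|e\|\le r/2$. By Lemma 3(a), the hypothesis of Lemma 5 holds with radius $2r$. By Lemma 3(a) again, the new point has $N_{\mu_0}\le2\theta r+r/2\le r/\sqrt2$. This proves the claim, and the phase ends with $N_{\mu_0}(y_0)\le\varepsilon$.

The Grad request in iteration $i$ has size $O(2^i)$. The call to Solve has $K\le n$ and $B=O(2^i)$. The weight of the phase is therefore

$$\sum_{i<\log_2n}O\big(2^{3i/4}+n^{2/3}2^{i/12}\big)=O(n^{3/4}).\tag{6}$$

*Second phase: error.* We have $\varepsilon\le G$, and the choice of $J$ gives

$$\sqrt n\le\zeta2^J\le2\sqrt n,\qquad 1\le\zeta\le\sqrt n,\qquad z_t^2\le2\zeta^2.\tag{7}$$

We show by induction that $N_{\mu_t}(y_t)\le8\varepsilon$. The estimate $g_t$ is a telescoping sum of $g_0$ and one difference for each nonzero binary digit of $t$. These differences have distinct levels $l\ge1$, so

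$$\|g_t-\nabla\bar L(y_t)\|\le\frac\varepsilon2\sum_{l\ge0}(l+1)^{-2}\le\varepsilon .$$

Lemmas 3(a) and 5 then give $N_{\mu_t}(x_t)\le9\theta\varepsilon+\varepsilon\le2\varepsilon$. Apply Lemma 4 to $x_t$ and any $z'\in[z_t,z_{t+1}]$. Here $s\le6G/(\zeta2^J)\le6\varepsilon$. This completes the induction, and also shows $N_\mu(w(\mu))\le8\varepsilon$ between grid points. Throughout the run's interval, then,

$$f_\mu(w(\mu))-\min f_\mu\le\frac{32G^2}{\mu n}.\tag{8}$$

*Second phase: weight.* Consider a Diff request at level $l$, for which $z_t-z_{t'}=2^{-l}$. Let $y'$ be the point obtained by carrying $y_{t'}$ from $\mu_{t'}$ to $\mu_t$ as in Lemma 4. There $s\le18G/(\zeta2^l)$, while (7) gives $8\varepsilon\le16G/(\zeta2^l)$. Hence

$$r_l=\frac{34G}{\zeta2^l}$$

bounds each of $N_{\mu_t}(y')$, $N_{\mu_t}(y_t)$ and $H\|y'-y_{t'}\|$. Split the gradient difference at $y'$, and apply Lemma 3(b) with $H/\mu_t\le2\zeta^2$. This shows that the request is valid with

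$$\sigma=4r_l\zeta,\qquad M=5r_l\zeta^2 .$$

Since $1\le\zeta\le2\sqrt n\,2^{-l}$, its size is $O(n4^{-l}(l+1)^4)$. There are $2^{l-1}$ requests at level $l$. The request for $g_0$ has size $O(n)$, and each of the $2^J$ calls to Solve has weight $O(\zeta^{3/2})$. By (7), the phase has weight

$$O\Big(n^{3/4}\sum_{l\ge0}2^{-l/2}(l+1)^3\Big)+O\big(\sqrt{n\zeta}\big)=O(n^{3/4}).\tag{9}$$

*Choice of $n$.* By (6) and (9), a run has weight at most $(C_1n)^{3/4}$ for an absolute constant $C_1$. Let $n$ be the largest power of two with $16kC_1n\le m$, and put $C=1024C_1$. Then $n\ge m/(32C_1k)\ge1+\kappa$, and Lemma 6 applies.

The first inaccurate request, if there is one, is valid. So with probability at least $1-\delta$ there is none, and (8) gives (5). A union bound over the runs gives the simultaneous statement.

Besides the cost in Lemma 6, a run spends $O(d)$ per request and makes at most $m$ requests. It stores the recursion stack and the pairs $(y_{t'},g_{t'})$ for the at most $J+1$ indices obtained by clearing low-order digits of $t$. The points $x_t$ go to an output file. ■

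The condition on $m$ costs little in comparison with [25]. When it fails, the bound (2) is at least of order $G^2/\lambda$, which $w=0$ already achieves. The algorithm also does not need to know $G$, which cancels from every size and every loop condition.

When proximal steps are cheap, as for the hinge loss, both smoothness and the condition on $m$ can be dropped for a single regularizer.

**Corollary 7** *Let the losses be convex and $G$-Lipschitz, with proximal maps computable at cost $O(d)$. For every $m$ and $\lambda$, and any order of the file, error $2CG^2k/(\lambda m)$ at $\lambda$ is attained with probability at least $1-\delta$, by sequential scans of total cost $O(md)$.*

**Proof:** If $m<2Ck$, output $0$, whose error is at most $G^2/(2\lambda)$. Otherwise put $H=\lambda m/(2Ck)$ and replace each loss by its Moreau envelope $\min_v\{L(v)+\frac H2\|v-w\|^2\}$. The envelope is convex, $G$-Lipschitz and $H$-smooth, and lies between $L-G^2/(2H)$ and $L$. Its gradient takes one proximal step. Apply Theorem 2 with $\Lambda=\lambda$. ■

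Finally, the factor $P$ is necessary, even with random access.

**Theorem 8** *Let $n\ge\kappa$ be a positive integer and let $d\ge n+1$. Consider a randomized algorithm that learns about its examples only by evaluating $L_i$ and $\nabla L_i$ at points of its choice, and then outputs a path on $[\lambda,\Lambda]$. Suppose it makes at most $Pn/800$ evaluations, or uses at most $n/8$ examples. Then for some distribution of convex, $G$-Lipschitz, $H$-smooth losses and some $\mu\in[\lambda,\Lambda]$, its error at $\mu$ is at least $G^2/(32\mu n)$ with probability at least $3/8$.*

The proof is in Appendix C. Take $\delta=1/3$, $m\ge64C(1+\kappa)$ and $n=\lfloor m/(64C)\rfloor$. In dimension $n+1$, any such algorithm that matches (5) for each $\mu$ needs $\Omega(m)$ examples and $\Omega(Pm)$ gradient evaluations. Ours uses $m$ examples and at most $2Pm$ evaluations.

## 3 Conclusion

Doubling the batch size removes a logarithm from the cost of optimization, but shuffling by sorting puts one back. With batches of suitably unequal sizes, a partial shuffle of linear cost is enough. Gradient differences also carry a solution along the regularization path: for smooth losses, with $m$ as in Theorem 2, each pass advances $\sqrt{H/\mu}$ by one.

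These are statements about orders of growth. Condition (4) makes the constants very large, and we keep $O(\log m)$ vectors in memory where [25] keeps a constant number. Moreover, the hard losses in Theorem 8 are not losses of a linear predictor, which leaves a further question:

> For losses of the form $l(w\cdot x,y)$, can the whole path be learned at cost $O(md)$?

## A Batch Error and the Partial Shuffle

**Proof (of Lemma 1):** We use Bernstein's inequality in Hilbert space ([17], in the form of [21, Lemma 2]). Under the hypotheses of the lemma, with probability at least $1-p$, the average of $b$ copies is within

$$\frac{2M\ln(2/p)}b+\sqrt{\frac{2\sigma^2\ln(2/p)}b}$$

of its expectation. By (3), each term is at most $\tau/2$. ■

The rearrangement below is the splitting shuffle of Rao and Sandelius [18, 19], stopped early along a Gilbert–Moore code tree [7].

**Proof (of Lemma 6):** *Batch sizes.* Put $p_i=a_i/A$. Then $\sum_ip_i^{3/4}\le1$, so $\sum_ip_i\le1$. Give request $i$ a batch of

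$$b_i=\left\lceil a_i\ln\frac2{\delta p_i}\right\rceil$$

examples. Since $a_i,k\ge1$ and $1+\ln x\le8x^{1/8}$,

$$b_i\le2ka_i\big(1+\ln(1/p_i)\big)\le16kA\,p_i^{7/8}\le m\,p_i^{7/8}.$$

Hence $\sum_i(b_i/m)^{6/7}\le1$. It follows that $\sum_ib_i\le m$ and that there are at most $m^{6/7}$ batches. Using $\ln x\le7x^{1/7}$, it also follows that

$$\sum_ib_i\ln(m/b_i)\le7m.\tag{10}$$

Put any leftover examples in one last, unused batch. This adds at most $m$ to the sum in (10).

*Rearrangement.* Assign batch $i$ the number $c_i=(b_1+\dots+b_{i-1}+b_i/2)/m$. A *group* at depth $j$ consists of the batches whose numbers lie in one dyadic interval of length $2^{-j}$. Every other number is more than $b_i/(2m)$ away from $c_i$. So batch $i$ is alone in its group by depth $\lceil\log_2(2m/b_i)\rceil$.

Round $j$ reads a file $F_j$ whose examples have been allotted to groups at depth $j$ and are stored group by group. The input is $F_0$. Groups containing a single batch are set aside in a file $E_j$.

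Every other group is split between its two children. Each example goes left with probability equal to the number of unfilled places on the left, divided by the number of examples remaining in the group. This selects a uniformly random subset of the required size. The left and right parts are written to two files, which are then interleaved group by group to form $F_{j+1}$.

When no group remains, merge the files $E_j$ in order of batch index, starting with the deepest. The merge that takes in $E_j$ moves $|F_j|$ examples. There are $O(\log m)$ rounds and merges, and by (10) the total number of moves is

$$O\Big(\sum_j|F_j|\Big)=O\Big(\sum_ib_i\big(1+\ln(m/b_i)\big)\Big)=O(m).$$

The group sizes come from scanning the list of the $b_i$ a constant number of times per round, at total cost $O(m^{6/7}\log m)=O(m)$. One more scan answers the requests in order.

*Accuracy.* Conditionally on the examples and their order in the file, the result is a uniformly random partition with the prescribed sizes. As a partition of the original independent draws, it is therefore independent of their values. The batches are thus independent samples from the distribution. Their internal order does not affect the answers. If the file is already in random order, consecutive blocks have the same property.

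Conditionally on the earlier batches, a valid request $i$ is inaccurate with probability at most $\delta p_i$, by Lemma 1. Sum over $i$. ■

## B Bounding the Recursive Solver

**Proof (of Lemma 5):** We use induction on the depth of the recursion. If $H\le\theta^2\gamma$, the gradient step multiplies $\phi-\min\phi$ by at most $H/(H+\gamma)\le\theta^2$, as required.

Otherwise, let $u$ minimize $\phi$, and normalize so that $\phi(u)=0$. Define $E\ge0$ by

$$E^2=2\gamma\phi(x)+\gamma^2\|v-u\|^2 .$$

We show that the loop maintains $E\le\rho$. Initially $E\le\sqrt2\,r\le\rho$. On exit, the invariant gives $N_\phi(x)\le\theta r$.

While the invariant holds, both $N_\phi(x)$ and $N_\phi(x_0)$ are at most $2r$. By Lemma 3(b), the request in the loop is valid with

$$\sigma=\min\{2G,\,4r\sqrt{H/\gamma}\},\qquad M=\min\{2G,\,4rH/\gamma\}.\tag{11}$$

*The recursive call.* Consider the nonnegative $(\gamma/q^2)$-objective

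$$\psi(w)=\phi(w)+\frac\gamma2(q^{-2}-1)\|w-y\|^2 .$$

Since $x-y=q(x-v)/(1+q)$,

$$2\gamma\psi(x)\le2\gamma\phi(x)+\gamma^2\|x-v\|^2\le3E^2 .$$

So $N_\psi(x)\le\sqrt3\,\rho/q$. If the request is accurate, then $g'=\nabla\psi(x)+e$ with $\|e\|\le\theta r/16\le\rho/16$. By Lemma 3(a), the induction hypothesis applies to $\psi(w)+e\cdot w$ with radius $2\rho/q$. By Lemma 3(a) again,

$$N_\psi(x^+)\le\frac{2\theta\rho}q+\frac\rho{16}=\frac\rho8.\tag{12}$$

*Progress.* Let $w=(1-q)x+qu$. Strong convexity gives

$$2\gamma\phi(w)\le(1-q)\big(2\gamma\phi(x)-q\gamma^2\|x-u\|^2\big).$$

Also $w-y=q\big(u-\frac{qx+v}{1+q}\big)$, so convexity of the squared norm gives

$$\gamma^2(q^{-2}-1)\|w-y\|^2\le(1-q)\gamma^2\big(q\|x-u\|^2+\|v-u\|^2\big).$$

Adding these, $2\gamma\psi(w)\le(1-q)E^2$. Let $p$ minimize $\psi$, and put

$$\alpha=2\gamma\psi(p)\ge0,\qquad\beta=\frac\gamma q\|w-p\|,\qquad\eta=qN_\psi(x^+).$$

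Strong convexity of $\psi$ gives $\alpha+\beta^2\le(1-q)E^2$ and $(\gamma/q)\|x^+-p\|\le\eta$. Moreover, $2\gamma\phi(x^+)\le2\gamma\psi(x^+)=\alpha+\eta^2$. The updated vector $v^+$ satisfies $q(v^+-u)=x^+-w$. Therefore the updated value $E_+$ obeys

$$E_+^2\le\alpha+\eta^2+(\beta+\eta)^2\le\big(\sqrt{\alpha+\beta^2}+2\eta\big)^2 .$$

By (12), $E_+\le(1-q/2)\rho+q\rho/4=(1-q/4)\rho$. This proves the invariant.

*Weight.* The loop runs at most $T$ times, and its parameters do not depend on the data. A call makes requests only if $H/\gamma>\theta^2$. By (3) and (11), each of them has size $O(\min\{H/\gamma,\,1+G^2/r^2\})$.

A recursive call multiplies $H/\gamma$ by $q^2$, which gives the bound on the depth. Its radius is $2\rho/q\ge r/16$. So at depth $j$ there are at most $T^{j+1}$ requests, each of size

$$a=O\big(\min\{Kq^{2j},\,256^jB\}\big),$$

with a constant independent of $j$. Since $\min\{X,Y\}^{3/4}\le X^{2/3}Y^{1/12}$, we have both

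$$a^{3/4}=O\big(K^{3/4}q^{3j/2}\big)\qquad\text{and}\qquad a^{3/4}=O\big(K^{2/3}B^{1/12}(2q^{4/3})^j\big).$$

Multiply by $T^{j+1}$ and sum over $j$. Both series converge by (4). ■

## C A Lower Bound

We place independent estimation problems at different points of the path, so that one evaluation reveals information about at most three of them. The use of a local smoothing of a maximum follows [9].

**Proof (of Theorem 8):** By rescaling the losses and $w$, assume $\lambda=1$, $G=2$ and $H=\kappa$. Write $w=(x,u)\in\mathbf R\times\mathbf R^n$, ignoring any further coordinates. Put $h=8/\sqrt\kappa$ and $\beta=h^2/8=8/\kappa$.

Let $x_j=\frac12-jh$, for $j=0,\dots,S-1$, be all points of this form that are at least $1/(1+\Lambda)$. Then $\mu_j=1/x_j-1$ lies in $[1,\Lambda]$. Since $\frac12-\frac1{1+\Lambda}\ge\frac14(1-\Lambda^{-1/2})$,

$$S\ge\max\big\{1,\ \sqrt\kappa\,(1-\Lambda^{-1/2})/32\big\}\ge P/33 .$$

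*The losses.* Fix sign vectors $\omega_j\in\{-1,1\}^n$. An example consists of independent uniform indices $a_0,\dots,a_{S-1}\in\{1,\dots,n\}$. Let $\xi_j$ be the $a_j$-th basis vector multiplied by $\omega_{j,a_j}$. Define the affine functions

$$t_j(x)=\tfrac12(x-1)^2-\tfrac12(x-x_j)^2,$$

whose slopes $x_j-1$ lie in $[-1,0]$, and put

$$\ell(x,u)=\max_j\Big\{t_j(x)+\max\big\{\xi_j\cdot u,\ \|u\|_\infty-\beta\big\}\Big\}.\tag{13}$$

This function is convex and $\sqrt2$-Lipschitz. If $S\ge2$, the loss is

$$L(w)=\min_v\Big\{\ell(v)+\frac\kappa2\|v-w\|^2\Big\}.$$

It is convex, $2$-Lipschitz and $\kappa$-smooth. Its value and gradient at $w$ are determined by $\ell$ on the ball of radius $2/\kappa$ around $w$. If $\ell$ is affine on that ball, then $\nabla L(w)=\nabla\ell(w)$. Moreover, $S\ge2$ forces $h\le1/2$, so $2/\kappa\le h/4$.

If $S=1$, take $L(x,u)=t_0(x)+\xi_0\cdot u$ instead. The next two claims are then immediate.

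*An evaluation involves at most three signs.* The inner maximum in (13) always lies in $[\|u\|_\infty-\beta,\ \|u\|_\infty]$. So term $i$ cannot attain the outer maximum wherever

$$t_j(x)-t_i(x)=(x_i-x_j)\Big(\frac{x_i+x_j}2-x\Big)\tag{14}$$

exceeds $\beta$ for some $j$. Let $x_j$ be nearest to the first coordinate of the query. On the ball around the query, (14) is at least $2h\cdot h/4>\beta$ whenever $|i-j|\ge2$. The answer therefore depends only on $\xi_{j-1}$, $\xi_j$ and $\xi_{j+1}$.

*The minimizer of $f_{\mu_j}$ is $w_j=(x_j,\,-\omega_j/(\mu_jn))$.* On the ball around $w_j$, (14) is at least $h^2/4>\beta$ for all $i\ne j$. Also $\|u\|_\infty\le1/n+2/\kappa\le\beta/2$ there. So $\ell=t_j(x)+\xi_j\cdot u$ on this ball, and

$$\nabla\bar L(w_j)=(x_j-1,\ \omega_j/n)=-\mu_jw_j .$$

*Counting.* Choose all signs independently and uniformly. Give the algorithm the indices of every example for free, and with each evaluation reveal the at most three signs involved. Given everything it has seen, the unrevealed signs remain independent and uniform.

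If it makes at most $Pn/800\le Sn/24$ evaluations, there is a $j$ for which at most $n/8$ signs of $\omega_j$ are revealed in expectation. The same holds if it uses at most $n/8$ examples, since an example involves only one sign of $\omega_j$. By Markov's inequality, with probability at least $3/4$, at least $n/2$ signs of $\omega_j$ stay unrevealed.

Let $(\hat x,\hat u)$ be the output at $\mu_j$. By symmetry, with conditional probability at least $1/2$, at least half of the unrevealed coordinates $a$ have $\omega_{j,a}\hat u_a\ge0$. Each such coordinate differs from that of $w_j$ by at least $1/(\mu_jn)$. By strong convexity, with probability at least $3/8$ the error is at least

$$\frac{\mu_j}2\cdot\frac n4\cdot\frac1{\mu_j^2n^2}=\frac{G^2}{32\mu_jn}.$$

This probability is an average over the signs, so the bound holds for some fixed choice of them. ■
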